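# AnchorFL: Sparse Low-Rank Federated Learning Without an Error Floor, at the Exact Memory Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse+low-rank client models let a federation train a dense network that none of its clients can hold. The known guarantee for this approach assumes tangent coverage and reaches only a neighborhood of stationarity. We determine the memory at which the neighborhood can be removed. Consider analytic networks, including standard Transformers, whose $m\times n$ layers act on $s\le\min(m,n)$ tokens. For clients with rank $r\ge1$ and $k$ frozen sparse entries per layer, the error floor can be removed on every instance if and only if
$$k\ge(m-r)_+(s-r)_+.$$
At or above this threshold, our method **AnchorFL** recovers the exact dense minibatch gradient from ordinary factor updates. With one spare unit of rank, recovery takes at most $4Ds^2$ rounds for $D$ layers, whatever their widths. Training then has the per-step rate of dense SGD, with partial participation and without coverage or bounded-trajectory assumptions. AnchorFL reuses each minibatch across rounds, and we show that methods without reuse can need exponentially many samples.

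## 1 Introduction

Federated Learning (FL) with small clients separates the model being trained from the models on which gradients are computed. SpaRFL (Anonymous, 2027) studies the *no-client-fits* regime, in which the server keeps dense weights and every client trains a sparse+low-rank projection of them.

Its main result, Theorem B.10, bounds the average squared gradient of the dense objective. The theorem assumes full participation, bounded factors and gradients, and client tangent spaces that cover the dense gradient along the trajectory. Its bound retains terms for the projection residual, heterogeneity, and optimizer noise. These terms do not decay with the number of rounds.

The residual is the hardest term to remove. Better averaging cannot correct gradients that are evaluated at the wrong weights. We therefore ask: *Which sparse and low-rank budgets allow convergence to stationarity of the dense model?*

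A client model need not be close to the dense weights. It only has to act like them on the current minibatch. We introduce **AnchorFL**, which learns from factor updates what this requires and stores the result on a few fixed input channels. The server then corrects the backward pass exactly.

**Contributions.** (1) We recover exact dense gradients at every rank $r\ge1$, provided $k\ge(m-r)_+(s-r)_+$ (Theorem 1). (2) We prove a stationarity bound for arbitrary budgets with $r\ge 1$ that has no noise or heterogeneity floor. Clients meeting the threshold contribute no residual either (Theorem 2). (3) We show that the threshold is exact: one sparse entry fewer forces a floor on every algorithm (Theorem 4). (4) We prove an exponential separation between methods that reuse minibatches and methods that do not (Theorem 5).

## 2 Related Work

**Training on Reduced Models.** Analyses of submodel training retain a model-reduction error or prove convergence for a masked objective (Zhou et al., 2023; Wu et al., 2024; Deng et al., 2025). Shulgin & Richtárik (2024) exhibit this bias on quadratics. FedSLM (Zhu et al., 2026a) uses SVD-compressed clients and proves an adapter-level rate, with a fusion error governed by spectral tails. SpaRFL is the closest work, and we adopt its objective, client parameterization, and memory accounting.

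**Subspace Optimization.** FedSLoP (He et al., 2026), FedLore (Liu, 2026), and SSF (Zhu et al., 2026b) obtain vanishing stationarity bounds by projecting gradients. Their forward passes still use dense weights. Split learning (Gupta & Raskar, 2018) avoids dense client weights by exchanging activations during each pass. Our clients run a complete model and return only parameter updates.

**Algebraic Tools.** The count $(m-r)(s-r)$ is the generic matrix rigidity of Valiant (1977), whose elimination and dimension arguments we use. Folding a layer onto a subset of its input channels appears in interpolative pruning (Chee et al., 2022). SPEAR and DAGER use the fact that gradients reveal activation spans (Dimitrov et al., 2024; Petrov et al., 2024). Matching forward and adjoint subspaces to preserve derivatives is a principle of model reduction (Baur et al., 2011).

In summary, the guarantees above either keep dense weights on clients or leave a gap to the dense objective. We close that gap using feasible client models only, without assuming that activations or backpropagated signals have full rank.

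## 3 AnchorFL

### 3.1 Problem Formulation

The model is $\mathcal W=(W^0,W^1,\dots,W^D)$. The block $W^0$ collects the unprojected parameters, such as embeddings, biases, norms, and the head. The projected layers $W^l\in\mathbb R^{m_l\times n_l}$ are listed in execution order. With client weights $q_i>0$ summing to one, we minimize
$$\Phi(\mathcal W)=\sum_iq_iF_i(\mathcal W),\qquad F_i(\mathcal W)=\mathbb E_{\xi\sim\mathcal D_i}f(\mathcal W;\xi),$$
where $\xi$ is a minibatch. Norms are Euclidean or Frobenius, and $\nabla_l$ is the gradient in block $l$. All maps are jointly measurable in $(\mathcal W,\xi)$.

**Assumption 1 (Smoothness and heterogeneity).** Each $F_i$ is $L$-smooth, $\Phi^\star=\inf\Phi>-\infty$, and $\sum_iq_i\|\nabla F_i-\nabla\Phi\|^2\le\zeta^2$.

**Assumption 2 (Sampling).** The gradient $\nabla f(\mathcal W;\xi)$ is unbiased for $\nabla F_i(\mathcal W)$ and has variance at most $\sigma^2$. Minibatches are drawn independently.

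**Assumption 3 (Architecture).** There are $s\le\min_l\min(m_l,n_l)$ and known *anchor sets* $I_l\subseteq[n_l]$ of size $s$ such that, for almost every $\xi$:

1. $f(\cdot;\xi)$ is real-analytic on the whole parameter space.
2. $W^l$ enters only through $W^lX^l$, where $X^l\in\mathbb R^{n_l\times s}$ depends only on $W^{<l}$ and $\xi$.
3. For almost every $\mathcal W$, the rows of $X^l$ indexed by $I_l$ span its row space.

Standard multi-head Transformers with GELU or SiLU activations satisfy Assumption 3 when the minibatch has $s$ tokens and all widths are at least $s$ (Proposition A.1).

**Client Interface.** Client $i$ has budgets $r_{i,l}\ge1$ and $k_{i,l}\ge0$. A model $\mathcal Z$ is *feasible* if each layer is represented as $Z^l=S^l+A^lB^l$, with inner dimension $r_{i,l}$ and at most $k_{i,l}$ nonzero entries in $S^l$. The sparse part may be frozen.

In one round, the client takes one SpaRFL local step on $Z^0$ and the factors, and returns them. The step may be SGD or AdamW with reset moments. In the second case, removing the known stepsize and weight decay leaves $y=g/(|g|+\epsilon)$ coordinatewise, so $g=\epsilon y/(1-|y|)$. A round therefore reveals
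$$\nabla_0f(\mathcal Z;\xi),\qquad \nabla_lf(\mathcal Z;\xi)(B^l)^\top,\qquad (A^l)^\top\nabla_lf(\mathcal Z;\xi).\tag{1}$$

We call client $i$ *sufficient* if
$$k_{i,l}\ge(m_l-r_{i,l})_+(s-r_{i,l})_+\quad\text{for all }l.\tag{2}$$
It has a *spare rank* if (2) also holds with $r_{i,l}-1$ in place of $r_{i,l}$.

### 3.2 The Algorithm

> **Algorithm 1: AnchorFL**
>
> **Input:** $\mathcal W_{\rm init}$, steps $T$, cohort size $M$, stepsize $\eta$, radius $\tau$. The vectors $\nu_t$ are independent and uniform on the unit ball.
>
> Set $\mathcal W_0=\mathcal W_{\rm init}+\tau\nu_0$. For $t=0,\dots,T-1$:
>
> 1. Draw $M$ indices independently from $q$. Let $\omega_i$ be the fraction equal to $i$.
> 2. Each drawn client samples one minibatch $\xi_{t,i}$ and keeps it for this step.
> 3. For a sufficient client, recover $g_{t,i}=\nabla f(\mathcal W_t;\xi_{t,i})$.
> 4. For any other client, recover $g_{t,i}=\nabla f(p_i(\mathcal W_t);\xi_{t,i})$.
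> 5. Set $\mathcal W_{t+1}=\mathcal W_t-\eta\sum_i\omega_ig_{t,i}+\tau\nu_{t+1}$.

Full participation is the case $M=\infty$, with $\omega_i=q_i$. The perturbation only avoids a null set, and $\tau>0$ may be arbitrarily small.

**Forward Discovery.** The server processes layers in order. Random feasible queries reveal the input directions on which layer $l$ affects the loss. The server then replaces $W^l$ by a matrix $C^l$ that agrees with it on those directions and is supported on the columns $I_l$. Condition (2) makes $C^l$ feasible.

**Backward Correction.** The resulting model has the correct loss but, in general, the wrong gradient. Its gradient error solves a triangular linear system. The server evaluates the required terms by replaying its discovery queries with rank-one changes, and then back-substitutes.

**Clients Below the Threshold.** Here $p_i$ is any sparse+low-rank projection that uses rank $r_{i,l}-1$, such as SpaRFL's. The remaining factor pair reads the dense gradient at the projected point.

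## 4 Guarantees

**Theorem 1 (Exact gradient recovery).** *Under Assumption 3, fix a sufficient client and a minibatch $\xi$. For almost every $\mathcal W$, the server recovers $\nabla f(\mathcal W;\xi)$ exactly, with probability one, from answers (1) at feasible models. It needs at most $4Ds^2$ rounds if the client has a spare rank, and at most $4Ds^{D+1}$ rounds otherwise.*

Set $\delta_{t,i}=0$ for sufficient clients and $\delta_{t,i}=\|p_i(\mathcal W_t)-\mathcal W_t\|$ for the others. Let $\Delta>0$ be an upper bound on $\Phi(\mathcal W_{\rm init})-\Phi^\star$, and put
$$V=\sigma^2\sum_iq_i^2+\frac{\sigma^2+2\zeta^2}{M}.$$

**Theorem 2 (Stationarity for heterogeneous budgets).** *Under Assumptions 1–3, let $0<\eta\le1/L$ and $0<\tau^2\le\Delta/(L(T+1))$. Then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(\mathcal W_t)\|^2\le\frac{3\Delta}{\eta T}+\eta LV+\frac{L^2}T\sum_{t<T}\mathbb E\Big[\Big(\sum_iq_i\delta_{t,i}\Big)^2+\frac{2\eta L}M\sum_iq_i\delta_{t,i}^2\Big].\tag{3}$$
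*Each server step takes $N\le4Ds^2$ rounds if every sufficient client has a spare rank, and $N\le4Ds^{D+1}$ rounds in general.*

**Corollary 3 (No error floor).** *If all clients are sufficient and $\eta=\min\{1/L,\sqrt{3\Delta/(LVT)}\}$, then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(\mathcal W_t)\|^2\le\frac{3L\Delta}T+2\sqrt{\frac{3L\Delta V}T}.$$

This is the rate of dense SGD (Ghadimi & Lan, 2013). It holds however far the iterates are from every feasible model.

**Comparison with SpaRFL.** The table lists the differences. The constants $\Gamma\ge\mu$ are SpaRFL's preconditioner and coverage constants, and $\bar\delta_T^2$ is its mean squared projection residual.

| | SpaRFL, Theorem B.10 and its corollaries | Theorem 2 |
|---|---|---|
| Coverage, bounded factors and gradients | Assumed | Not assumed |
| Participation | Full | Full or partial |
| Noise and heterogeneity floors | Present | None |
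| Residual floor, sufficient clients | Coefficient at least $32(\Gamma/\mu)^2L^2$ on $\bar\delta_T^2$ | None |
| Residual floor, other clients | As above | Mean of $L^2(\sum_iq_i\delta_{t,i})^2$, at one rank fewer |
| Variance assumption | Factor gradients | Dense gradients |
| Architecture | Any smooth loss | Assumption 3 |

Assumption 3 is used only to remove the residual. If every client is handled by line 4, then (3) holds under Assumptions 1–2 alone, with every $\delta_{t,i}$ equal to the projection residual. Each step then takes $2\max_l\min(m_l,n_l)$ rounds at most (Lemma A.4).

**Memory Budgets.** A frozen parameter costs 2 bytes and a trainable one costs 14 under SpaRFL's accounting. The budget $r=1$, $k=ms$ has a spare rank and costs $2ms+14(m+n)$ bytes. For a $768\times768$ layer and $s=128$, this is 2.7% of the dense training state, rounded up. Meeting (2) by rank alone costs a third of it. SpaRFL's RoBERTa budget at a 90% reduction, with $r=6$, also has a spare rank if each minibatch is one 128-token sequence.

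**Sharpness.** Below, $c$ and $C$ denote positive absolute constants.

**Theorem 4 (The threshold is exact).** *Suppose that client $i$ violates (2) at an $m\times n$ layer with budget $(r,k)$. Let $\mathcal X$ be the real Zariski closure of the $m\times s$ matrices that are a sum of a matrix of rank at most $r$ and a $k$-sparse matrix. Then $\mathcal X\ne\mathbb R^{m\times s}$. For every $L>0$ and $Y_0\notin\mathcal X$, there are two instances satisfying Assumptions 1–3 with $\sigma=0$ such that every randomized algorithm has*
$$\mathbb E\|\nabla\Phi(\widehat{\mathcal W})\|^2\ge cL^2q_i^2\operatorname{dist}(Y_0,\mathcal X)^2$$
*on one of them. This holds for a dense output $\widehat{\mathcal W}$ and any number of rounds, even if clients return losses and dense gradients at feasible models.*

For $k=0$, this distance is exactly the rank-$r$ projection residual of the weight matrix $[Y_0,\ 0]$.

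**Theorem 5 (Minibatch reuse is needed).** *For each $d\ge2$, there are two one-client instances with one $d\times d$ layer that satisfy Assumptions 1–3 with $s=1$, $L\le C$, $\sigma^2\le Cd^2$, and $\Phi(0)-\Phi^\star\le Cd$, and that have the following property. Let $r+k\le d/2$. Suppose an algorithm makes at most $e^{d/7}/4$ stochastic gradient queries at feasible models, each answered with a fresh sample. Then $\mathbb E\|\nabla\Phi(\widehat W)\|^2\ge cd$ on one of the instances.*

Fresh samples are the oracle model of Theorem B.10. On the same instances, Corollary 3 reaches error $cd/2$ in $O(d)$ rounds with $r=1$ and $k=0$.

**Limitations and Future Work.** Our guarantees concern a new server procedure, not unmodified SpaRFL. They use exact arithmetic, and we report no experiments. AnchorFL saves memory at the cost of many rounds. Exactly at the threshold, our round bound is exponential in depth. The server also learns individual minibatch gradients, which SpaRFL's projection was designed not to use and which can expose data (Petrov et al., 2024). Theorem 4 is a worst-case statement over Assumption 3, so a particular architecture may need less memory. Finite precision and ReLU networks remain open.

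## 5 Conclusion

For analytic networks, the error floor of sparse+low-rank federated training is governed by the rigidity of an $m\times s$ matrix. Once clients can represent every such matrix, their factor updates determine the dense gradient, even at rank one. Below that budget, some instances force a floor on every algorithm.

# Supplementary Material

## A Exact Gradient Recovery

We fix the client and minibatch and suppress them in the notation. A real-analytic function on $\mathbb R^p$ that is not identically zero has a null zero set (Mityagin, 2020). Applied to minors, this shows that an analytic matrix function attains its maximum rank on an open set of full measure.

### A.1 Architectures and feasible queries

**Proposition A.1 (Transformers have anchors).** *Consider a multi-head Transformer without dropout, with trainable embeddings, analytic activations and loss, and a positive stabilizer in its normalization layers. Let the projected layers be its unshared attention and feed-forward matrices. If the minibatch has $s\le\min_l\min(m_l,n_l)$ tokens, then Assumption 3 holds.*

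*Proof.* All operations are analytic, and each projected matrix multiplies one activation matrix with $s$ columns. This gives items 1 and 2.

For an attention output layer, group the rows of $X^l$ by head. For any other layer, use a single group. Every permutation within groups or of whole groups is realized by a permutation of the parameters: relabel residual channels, hidden units, value channels, or heads.

For almost every $\mathcal W$, every subset of rows has its maximum rank. The collection of row bases is thus the same at almost every point, and it is invariant under these permutations.

Choose a basis whose group counts $c_h$ minimize $\sum_hc_h^2$. We may assume that it uses an initial segment of each group. Suppose $c_1\ge c_2+2$. Swapping the two groups gives a second basis. Basis exchange then moves one row from group 1 to group 2, which lowers the sum.

Hence the counts differ by at most one. Call such a set balanced. By symmetry, every balanced set of the same size is a basis. Any balanced set $I_l$ of size $s$ contains one, which proves item 3. □

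A matrix in layer $l$ is *anchored* if it vanishes outside the columns $I_l$. If $a$ is a column of $A^l$ and $b^\top$ is the matching row of $B^l$, then (1) reveals $(\nabla_lf)b$ and $(\nabla_lf)^\top a$. We call $(a,b)$ a *factor pair*.

**Lemma A.2 (Feasible queries).** *Under (2), every anchored matrix $R$ is feasible. Moreover, for every vector $w$:*

1. *If $R_{uv}\ne0$, $a=Re_v$, and $b^\top=e_u^\top R/R_{uv}$, then $R+aw^\top$ is feasible with $(a,b+w)$ as a factor pair.*
2. *With a spare rank, $R+aw^\top$ is feasible for every $a$, with $(a,w)$ as a factor pair.*

*Proof.* Any $m\times s$ matrix is a matrix of rank at most $\rho$ plus one with at most $(m-\rho)_+(s-\rho)_+$ nonzero entries. This is immediate if $\rho=0$ or its rank is at most $\rho$. Otherwise, eliminate an invertible $\rho\times\rho$ submatrix and keep the Schur complement as the sparse part.

Taking $\rho=r$ gives feasibility, and $\rho=r-1$ gives item 2. For item 1, $R-ab^\top$ is supported on $m-1$ rows and $s-1$ columns. Apply the same fact to it with $\rho=r-1$. □

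### A.2 Visible subspaces and regular points

Define the *visible subspace*
$$\mathcal V_l(\mathcal W)=\operatorname{span}\{\text{rows of }\nabla_lf(W^{<l},U^{\ge l}):U^{\ge l}\text{ arbitrary}\},$$
and let $P_l(\mathcal W)$ be its orthogonal projector. Both depend only on $W^{<l}$. By the chain rule, $\mathcal V_l\subseteq\operatorname{col}X^l$, so $\dim\mathcal V_l\le s$.

**Lemma A.3 (Forward invariance).** *If $Z^0=W^0$ and $(Z^l-W^l)P_l(\mathcal W)=0$ for $1\le l\le j$, then $f(Z^{\le j},\cdot)=f(W^{\le j},\cdot)$.*

*Proof.* By induction, we may replace $Z^{<j}$ by $W^{<j}$. Along the segment from $W^j$ to $Z^j$, the rows of $\nabla_jf$ lie in $\mathcal V_j$. The rows of $Z^j-W^j$ are orthogonal to $\mathcal V_j$, so the directional derivative vanishes. □

**Lemma A.4 (Reading a projected gradient).** *Suppose $\mathcal Z$ leaves one factor pair unused in each layer and $\operatorname{rank}\nabla_lf(\mathcal Z)\le\rho$ for all $l\ge1$, where $\rho\ge1$. Then $2\rho$ rounds recover $\nabla f(\mathcal Z)$ almost surely.*

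*Proof.* We use the randomized range finder (Halko et al., 2011) in all layers at once. Pairs $(0,b)$ and $(a,0)$ leave the model unchanged. Using $\rho$ Gaussian vectors $b$ reveals the column space of $\nabla_lf$ almost surely. Letting $a$ run over an orthonormal basis of that space then determines the matrix. □

The next lemma is what allows recovery exactly at the threshold.

**Lemma A.5 (Generic nondegeneracy).** *Let $g:\mathbb R^{m\times n}\to\mathbb R$ be real-analytic and $G=\nabla g(W)$. For almost every $W$,*
$$\operatorname{rank}(G^\top WG^\top)=\operatorname{rank}G.$$

*Proof.* Put $K=G^\top W$. The coefficients of its characteristic polynomial are analytic. Its number of nonzero eigenvalues, counted with multiplicity, is therefore constant on an open set $O$ of full measure.

Let $\Pi(W)$ be the spectral projector onto the generalized kernel of $K$. It is analytic on $O$, being locally a resolvent integral over a fixed small circle around zero. It commutes with $K$, and $K\Pi$ is nilpotent. Hence $\operatorname{tr}(K\Pi)=0$ on $O$.

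Differentiating $\Pi^2=\Pi$ gives $\Pi(d\Pi)\Pi=0$ and $(I-\Pi)(d\Pi)(I-\Pi)=0$. Thus $\operatorname{tr}(K\,d\Pi)=0$. For every direction $H$, it follows that
$$0=\operatorname{tr}(dK[H]\,\Pi)=\langle\nabla^2g[H],W\Pi\rangle+\langle G\Pi^\top,H\rangle.$$
Symmetry of the Hessian yields $\nabla^2g[W\Pi]=-G\Pi^\top$.

Follow the flow $\dot W=W\Pi(W)$ for a short time from a point of $O$. Then $\dot G=-G\Pi^\top$ and $\dot K=-\Pi K+K\Pi=0$, so $\Pi$ is constant along the flow. Solve these linear equations and set $\lambda=e^t$. With $W,G,\Pi$ denoting initial values, we obtain
$$\lambda\,\nabla g\big(W(I-\Pi)+\lambda W\Pi\big)\Pi^\top=G\Pi^\top$$
for $\lambda$ near 1. Both sides are analytic in $\lambda\in\mathbb R$, so equality also holds at $\lambda=0$. Hence $\Pi G^\top=0$. Since $K$ is injective on $\ker\Pi$, we conclude that $\operatorname{rank}(KG^\top)=\operatorname{rank}G$. □

Write $G_l=\nabla_lf(\mathcal W)$. A point is *regular* if the following hold on a neighborhood of it, for all $l\ge1$:

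- **(R1)** $P_l$ is analytic.
- **(R2)** Both $W^l$ and restriction to the coordinates $I_l$ are injective on $\mathcal V_l$.
- **(R3)** $\operatorname{rank}(G_l^\top W^lG_l^\top)=\operatorname{rank}G_l$.

**Lemma A.6.** *The regular points form an open set of full measure.*

*Proof.* At a point where $\dim\mathcal V_l$ is largest, choose a basis consisting of rows of gradients $\nabla_lf(W^{<l},U^{\ge l})$. Keep the row indices and the tails $U^{\ge l}$ fixed, and let $W^{<l}$ vary. These vectors are the columns of an analytic matrix $\widetilde Q_l$. They form a basis of $\mathcal V_l$ wherever $\widetilde Q_l$ has maximum rank, which gives (R1).

There, (R2) says that $W^l\widetilde Q_l$ and the rows $I_l$ of $\widetilde Q_l$ both have the rank of $\widetilde Q_l$. The first holds almost everywhere because $\widetilde Q_l$ does not depend on $W^l$ and $m_l\ge s$. The second holds almost everywhere by item 3 of Assumption 3. Lemma A.5 and Fubini's theorem give (R3) almost everywhere.

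All these analytic matrices attain their maximum ranks on a common open set of full measure. The rank equalities therefore hold throughout that set. □

Fix a regular $\mathcal W$. Let $\mathcal T_l$ be the adjoint of the differential of $P_l$ at $\mathcal W$. It maps $n_l\times n_l$ matrices to parameter vectors supported on the blocks before $l$.

**Lemma A.7 (Gradient identity).** *Let $1\le j\le D$, and let $\mathcal Y$ satisfy $Y^{<j}=W^{<j}$. Let $\mathcal E=(0,E^1,\dots,E^j,0,\dots,0)$ with $E^lP_l(\mathcal W)=0$. Then*
$$\nabla f(\mathcal Y+\mathcal E)=\nabla f(\mathcal Y)+\sum_{l=1}^j\mathcal T_l\big((E^l)^\top\nabla_lf(\mathcal Y+\mathcal E)\big).\tag{4}$$
*For $\mathcal Y=\mathcal W$ and $j=D$, this has two consequences:*

1. *$\nabla_lf(\mathcal W+\mathcal E)$ does not depend on $E^{\le l}$ and is affine in each later block of $\mathcal E$ separately.*
2. *It equals $G_l$ if $G_h^\top E^h=0$ for all $h>l$.*

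*Proof.* For $\mathcal U$ near $\mathcal Y$, let $\Psi(\mathcal U)$ add $E^l(I-P_l(\mathcal U))$ to each block $1\le l\le j$. This map is smooth by (R1), and $\Psi(\mathcal Y)=\mathcal Y+\mathcal E$. Lemma A.3 gives $f\circ\Psi=f$. Differentiating at $\mathcal Y$ in a direction $\mathcal H$ yields
$$\langle\nabla f(\mathcal Y+\mathcal E),\mathcal H\rangle-\sum_{l=1}^j\langle\nabla_lf(\mathcal Y+\mathcal E),E^l\,dP_l[\mathcal H]\rangle=\langle\nabla f(\mathcal Y),\mathcal H\rangle,$$
which is (4). Block $l$ of the sum in (4) involves only indices larger than $l$. Both consequences follow by downward induction on $l$. □

### A.3 Forward discovery

Let $Q_l$ be a basis matrix of $\mathcal V_l$, and let $Q_{l,I}$ consist of its rows $I_l$. Define $C^0=W^0$. For $l\ge1$, let $C^l$ be the anchored matrix whose columns $I_l$ equal $W^lQ_lQ_{l,I}^\dagger$. By (R2), this does not depend on the basis, and $(C^l-W^l)P_l=0$.

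Suppose the server knows $C^{<j}$. A *query at layer $j$* is a model
$$\mathcal Z=\big(C^{<j},\ R^j,\ (R^l+a_lw_l^\top)_{l>j}\big)\tag{5}$$
with anchored matrices $R^l$, together with a vector $a_j$. Its *response* is $y=\nabla_jf(\mathcal Z)^\top a_j$, which lies in $\mathcal V_j$ by Lemma A.3.

A query is *pivoted* if $a_l=R^le_{v_l}$ for some $v_l\in I_l$, for every $l\ge j$. By Lemma A.2, one round gives the response to a pivoted query whose vectors $a_l$ are nonzero. With a spare rank, one round gives the response to any query.

**Lemma A.8 (Pivoted queries suffice).** *The responses to pivoted queries at layer $j$ span $\mathcal V_j$.*

*Proof.* Let $x$ be orthogonal to all these responses. Take any regular point $\mathcal U=(W^{<j},U^{\ge j})$. Write $\widehat G_l$, $\widehat P_l$, $\widehat C^l$ for its gradients, projectors, and anchored matrices, so that $\widehat C^{<j}=C^{<j}$.

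We have $\widehat C^l\widehat G_l^\top=U^l\widehat G_l^\top$. Hence (R3) implies
$$\operatorname{col}(\widehat G_l^\top\widehat C^l)=\operatorname{col}(\widehat G_l^\top).\tag{6}$$
For $l>j$, set
$$H^l=(\widehat G_l^\top\widehat C^l)^\dagger\,\widehat G_l^\top(U^l-\widehat C^l),\qquad Z^l=\widehat C^l+\widehat C^lH^l.$$
Then $H^l\widehat P_l=0$, so $(Z^l-U^l)\widehat P_l=0$. By (6), also $\widehat G_l^\top(Z^l-U^l)=0$. Consequence 2 of Lemma A.7, applied at $\mathcal U$, gives
$$\nabla_jf(\widehat C^{\le j},Z^{>j})=\widehat G_j.$$

Since $\widehat C^l$ is anchored,
$$Z^l=\frac1s\sum_{v\in I_l}\Big(\widehat C^l+(\widehat C^le_v)(s\,e_v^\top H^l)\Big).$$
Every summand agrees with $U^l$ on $\mathcal V_l(\mathcal U)$. By consequence 1, $\widehat G_j$ is therefore an average of gradients $\nabla_jf$ at pivoted queries with $R^j=\widehat C^j$.

Letting $a_j$ range over the anchor columns of $\widehat C^j$ shows that $(\widehat C^j)^\top\widehat G_jx=0$. By (6), $\widehat G_jx=0$. Thus the analytic map $\nabla_jf(W^{<j},\cdot)x$ vanishes near $W^{\ge j}$, and hence everywhere. This means $x\perp\mathcal V_j$. □

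**Lemma A.9 (Discovery).** *The server finds queries whose responses form a basis of $\mathcal V_j$, almost surely, in at most $s^{D+1}$ rounds. With a spare rank, $s$ rounds suffice.*

*Proof.* Consider an analytic map from a Euclidean space into $\mathcal V_j$. Its values at $s$ independent Gaussian points almost surely span the span of its image. Indeed, while the current span is smaller, the squared distance to it is a nonzero analytic function, so the next draw raises the dimension.

For each of the at most $s^D$ tuples $(v_j,\dots,v_D)$, the pivoted response is analytic in the $R^l$ and $w_l$. Draw $s$ queries for each tuple and apply Lemma A.8.

With a spare rank, draw the vectors $a_l$ as independent Gaussians too. This single analytic family contains all pivoted queries, so $s$ draws suffice. □

Running this procedure for $j=1,\dots,D$ determines $\mathcal C=(C^0,\dots,C^D)$. The server stores the queries that supplied each basis.

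### A.4 Backward correction

**Lemma A.10 (Reading earlier blocks).** *Let $1\le j\le D+1$, and let $\mathcal Z$ be feasible with $Z^{<j}=C^{<j}$. Then $s$ rounds determine $\nabla_lf(\mathcal Z)$ for all $l<j$.*

*Proof.* Block 0 is returned directly. For $1\le l<j$, the rows of $\nabla_lf(\mathcal Z)$ lie in $\mathcal V_l$ by Lemma A.3. So $\nabla_lf(\mathcal Z)=JQ_l^\top$ for some matrix $J$.

By (R2), $C^lQ_l=W^lQ_l$ has full column rank. Choose at most $s$ rows $b^\top$ of $C^l$ whose vectors $Q_l^\top b$ form a basis. Item 1 of Lemma A.2, with $w=0$, reveals $JQ_l^\top b$ for one such row per round without changing the model. These products determine $J$. All layers are read simultaneously. □

**Proof of Theorem 1.** By Lemma A.6, we may assume that $\mathcal W$ is regular. Run forward discovery and put $E^l=C^l-W^l$. Define a linear operator on parameter vectors by
$$\mathcal Nz=\sum_{l=1}^D\mathcal T_l\big((E^l)^\top z_l\big).$$
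It strictly lowers the block index, so it is nilpotent. Let $\mathcal K_j=(I-\mathcal N)^{-1}\mathcal T_j$. Its values are supported on the blocks before $j$.

Write $G=\nabla f(\mathcal W)$ and $\gamma=\nabla f(\mathcal C)$. The server reads $\gamma$ by Lemma A.10. Identity (4) gives $(I-\mathcal N)\gamma=G$, and therefore
$$G=\gamma-\sum_{j=1}^D\mathcal K_j\big((E^j)^\top G_j\big).\tag{7}$$
In particular, $G_D=\gamma_D$, and each earlier block depends only on later ones. It remains to evaluate the $j$-th summand once $G_j$ is known.

Take a stored query $(\mathcal Z,a)$ at layer $j$ with response $y$. For $w\perp\mathcal V_j$, let $\mathcal Z_w$ be $\mathcal Z$ with $aw^\top$ added to layer $j$. This model is feasible by Lemma A.2.

Apply (4) to both $\mathcal Z_w$ and $\mathcal Z$, with $\mathcal Y=(W^{<j},Z^{\ge j})$. Their gradients agree in all blocks from $j$ onward. Their difference $z$ satisfies $z=\mathcal Nz+\mathcal T_j(wy^\top)$. Thus
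$$\nabla f(\mathcal Z_w)-\nabla f(\mathcal Z)=\mathcal K_j(wy^\top).\tag{8}$$
Lemma A.10 measures the left side in $2s$ rounds.

The stored responses $y_1,y_2,\dots$ form a basis of $\mathcal V_j$, so the server can write $G_j=\sum_hu_hy_h^\top$. Then
$$(E^j)^\top G_j=\sum_hw_hy_h^\top,\qquad w_h=(E^j)^\top u_h\perp\mathcal V_j.$$
At most $s$ applications of (8) evaluate the $j$-th summand of (7). Processing $j=D,\dots,1$ recovers $G$.

Reading $\gamma$ and correcting it take at most $s+2Ds^2$ rounds. Discovery takes at most $Ds$ rounds with a spare rank and $Ds^{D+1}$ without one. The totals are at most $4Ds^2$ and $4Ds^{D+1}$. □

## B Convergence Analysis

The argument follows the usual analysis of SGD with biased gradients (Ajalloeian & Stich, 2020).

**Proof of Theorem 2.** Each $\mathcal W_t$ has a density and is independent of the minibatches drawn at step $t$. By Fubini's theorem, Theorem 1 applies almost surely. Lemma A.4 with $\rho=s$ handles the other clients. This gives the round counts.

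Condition on $\mathcal W_t$. Write $G=\nabla\Phi(\mathcal W_t)$, $\mu_i=\mathbb Eg_{t,i}$, $g=\sum_i\omega_ig_{t,i}$, and $\bar g=\sum_iq_i\mu_i=\mathbb Eg$. Smoothness gives $\|\mu_i-\nabla F_i(\mathcal W_t)\|\le L\delta_{t,i}$, so
$$\|\bar g-G\|\le L\sum_iq_i\delta_{t,i}.$$
Since $\mathbb E\sum_i\omega_i^2\le\sum_iq_i^2+1/M$, conditioning on the cohort yields
$$\mathbb E\|g-\bar g\|^2\le\sigma^2\,\mathbb E\sum_i\omega_i^2+\frac1M\sum_iq_i\|\mu_i-G\|^2\le V+\frac{2L^2}M\sum_iq_i\delta_{t,i}^2.$$

The perturbation is independent and centered. Using smoothness, $\eta L\le1$, and $2\langle G,\bar g\rangle=\|G\|^2+\|\bar g\|^2-\|\bar g-G\|^2$, we obtain
$$\mathbb E\Phi(\mathcal W_{t+1})\le\Phi(\mathcal W_t)-\frac\eta2\|G\|^2+\frac\eta2\|\bar g-G\|^2+\frac{L\eta^2}2\mathbb E\|g-\bar g\|^2+\frac{L\tau^2}2.$$
Also, $\mathbb E\Phi(\mathcal W_0)-\Phi^\star\le\Delta+L\tau^2/2$. Sum over $t$, use $(T+1)L\tau^2\le\Delta$, and divide by $\eta T/2$ to get (3). □

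Corollary 3 follows by setting $\delta_{t,i}=0$ and substituting the stated stepsize.

## C Lower Bounds

Fix a smooth function $\chi$ that equals 1 near zero and vanishes on $[1/8,\infty)$. For a unit vector $u$, define $b_u(y)=\langle u,y\rangle\chi(\|y\|^2)$. Then $\nabla b_u(0)=u$. There is an absolute constant $C_0\ge1$ that bounds $|b_u|$, $\|\nabla b_u\|$, and $\|\nabla^2b_u\|_{\rm op}$ in every dimension. Convolving a compactly supported smooth function with a Gaussian gives a real-analytic function.

### C.1 Budgets below the threshold

**Proof of Theorem 4.** Violation of (2) means $r<s\le m$ and $k<(m-r)(s-r)$. The $m\times s$ sparse+low-rank matrices form a finite union of images of $\{\operatorname{rank}\le r\}\times\mathbb R^k$ under linear maps. Semialgebraic maps do not increase dimension, and Zariski closure preserves it (Bochnak et al., 1998, §2.8). Hence
$$\dim\mathcal X\le r(m+s-r)+k<ms.$$
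So $\mathcal X$ is proper. Write $\mathcal X=\{P=0\}$ for a single polynomial $P$, obtained as a sum of squares.

Let $\delta=\operatorname{dist}(Y_0,\mathcal X)>0$ and $c_0=1/(4C_0)$. Define
$$h_0(Y)=2c_0\delta^2\,b_u\big((Y-Y_0)/\delta\big).$$
Its support avoids $\mathcal X$, so $h_0/P^2$ extends by zero to a smooth compactly supported function. Let $h$ be $P^2$ times a Gaussian convolution of $h_0/P^2$.

As the variance tends to zero, the convolution converges in the Schwartz topology. Thus $h\to h_0$ uniformly, together with its first two derivatives. For small variance, $h$ is analytic, has bounded gradient, and satisfies
$$h=0\text{ and }\nabla h=0\text{ on }\mathcal X,\qquad\|\nabla^2h\|_{\rm op}\le1,\qquad\|\nabla h(Y_0)\|\ge c_0\delta.$$

Let every $X^l$ consist of the first $s$ columns of the identity, and take $I_l=[s]$. Put $Y=W^lX^l$ for the layer that violates (2). Give client $i$ the loss
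$$\tfrac L3\big(\|Y-Y_0\|^2\pm h(Y)\big),$$
and give every other client $\frac L3\|Y-Y_0\|^2$. Assumptions 1–3 hold with $\sigma=0$.

At every model feasible for client $i$, we have $Y\in\mathcal X$. All answers are therefore the same for both signs, and so is the law of the output. At any output, with $\rho=\|Y-Y_0\|$,
$$\frac{\|\nabla\Phi_+\|^2+\|\nabla\Phi_-\|^2}2=\frac{L^2}9\big(4\rho^2+q_i^2\|\nabla h(Y)\|^2\big)\ge\frac{L^2q_i^2}9\big(4\rho^2+(c_0\delta-\rho)_+^2\big)\ge\frac{4c_0^2}{45}L^2q_i^2\delta^2.$$
Taking expectations proves the claim. □

### C.2 Fresh minibatches

We use Lemma 2.2 of Dasgupta & Gupta (2003). If $x$ is uniform on the sphere of radius $\sqrt d$ and $P$ is an orthogonal projector of rank $j<d$, then for $0<\beta<1$,
$$\Pr(\|Px\|^2\le\beta j)\le\exp\big(j(1-\beta+\log\beta)/2\big).\tag{9}$$

**Proof of Theorem 5.** Draw $x$ uniformly from that sphere and $z\sim N(0,I_d)$ independently. Let $h_x$ be a Gaussian convolution of $v\mapsto d\,b_{x/\sqrt d}(v/\sqrt d)$. Choose the variance, independently of $x$, so small that the gradient changes by at most $e^{-d}$ everywhere. With $v=(W-I)x$, define
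$$f_\pm(W;x,z)=\psi(v)+\langle z,v\rangle\pm h_x(v),\qquad\psi(v)=d\sqrt{1+\|v\|^2/d}.$$

The function $\psi$ is convex and 1-smooth, with $\|\nabla\psi\|\le\sqrt d$. Also $|h_x|\le C_0d$, $\|\nabla h_x\|\le C_0\sqrt d$, and $\|\nabla^2h_x\|_{\rm op}\le C_0$. Together with $\mathbb Exx^\top=I$, these give the stated bounds on $L$, $\sigma^2$, and the initial gap. Assumption 3 holds with $X^1=x$ and $I_1=\{1\}$.

*The instances are hard to distinguish.* A feasible $W$ has rank at most $d/2$. Let $P$ project onto a subspace of $\operatorname{col}(W)^\perp$ of dimension $\lceil d/2\rceil$. Then $\|v\|\ge\|Px\|$. Since $x$ is fresh, (9) with $\beta=1/4$ gives $\Pr(\|v\|^2\le d/8)\le e^{-d/7}$. Outside this event, $\|\nabla h_x(v)\|\le e^{-d}$.

The stochastic gradient is determined by $x$ and $\nabla\psi(v)+z\pm\nabla h_x(v)$. Given $x$, the two Gaussian laws of the latter differ by at most $\|\nabla h_x(v)\|$ in total variation. Each query therefore contributes at most $2e^{-d/7}$. By sequential coupling, the two output laws differ by at most $1/2$ in total variation.

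*No point is nearly stationary for both.* Write $\Phi_\pm=\Phi_0\pm H$, where $\Phi_0=\mathbb E\psi(v)$ and $H=\mathbb Eh_x(v)$. The function $H$ is $C_0$-smooth, and $\|\nabla H(I)-I\|\le e^{-d}\sqrt d$. So $\|\nabla H(I)\|\ge\sqrt d/2$.

Put $\rho=\sqrt d/(4C_0)$. If $\|W-I\|\le\rho$, then $\|\nabla H(W)\|\ge\sqrt d/4$. Otherwise, let $E=\rho(W-I)/\|W-I\|$. Convexity of $\Phi_0$, the inequality $(1+t)^{-1/2}\ge1-t/2$, and the moment bound $\mathbb E\|Ex\|^4\le3\rho^4$ give
$$\rho\|\nabla\Phi_0(W)\|\ge\langle\nabla\Phi_0(I+E),E\rangle=\mathbb E\frac{\|Ex\|^2}{\sqrt{1+\|Ex\|^2/d}}\ge\rho^2-\frac{3\rho^4}{2d}\ge\frac{\rho^2}2.$$

In both cases,
$$\|\nabla\Phi_+(W)\|^2+\|\nabla\Phi_-(W)\|^2=2\|\nabla\Phi_0(W)\|^2+2\|\nabla H(W)\|^2\ge\frac d{32C_0^2}.$$
Integrate this against the common part of the two output laws, which has mass at least $1/2$. One of the instances has expected squared gradient at least $d/(128C_0^2)$. □
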